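# Optimal Orders of Solutions in Convex-Valued Bifunction-Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sach proved that the bifunction-set optimization problem is solvable under a proper quasiconcavity–quasiconvexity assumption, which even linear data may violate. We weaken this assumption so that it covers concave–convex data, and find the best Hölder trade-off bound that remains true. The feasible set is compact and convex. The two maps are cone-semicontinuous, are ordered on the diagonal, and have uniformly bounded compact convex values in $\mathbb R^m$, $m\ge2$. Then, at some solution, the $m$th power of the gain offered by any alternative is at most a constant times its loss. If the shape of one map varies with the alternative in only $k$ dimensions, $1\le k\le m$, the exponent improves to $(m+k)/2$. Biaffine examples show that these exponents are optimal for every $k$ and every pointed closed convex cone. If the first map is single-valued, the exponent $m/2$ suffices, and it is optimal for the Lorentz cone when $m\ge3$. Without convex values, there may be no solution.

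**Keywords** Bifunction-set optimization · Ky Fan inequality · Proper efficiency · Support function · Maximal inequality

**Mathematics Subject Classification** 90C29 · 49J53 · 49J40 · 52A40

## 1 Introduction

The bifunction-set optimization problem was introduced by Sach [1] as a common extension of Kuroiwa's set optimization problems [2] and of vector Ky Fan inequalities. A point $x$ is tested against each alternative $\eta$ by comparing two sets $F_1(x,\eta)$ and $F_2(x,\eta)$. Call the amount by which $F_1$ exceeds $F_2$ the *loss*, and the amount by which $F_2$ exceeds $F_1$ the *gain*. Then $x$ is a solution if no alternative offers a gain without a loss. In Theorem 3.1 of [1], a solution is obtained from the KKM–Fan lemma [3]. Later work on the model treats stability [4] and existence in metric spaces [5].

The verifiable convexity assumption of [1] is the proper quasiconcavity–quasiconvexity of the pair $(F_2(x,\cdot),F_1(x,\cdot))$. When it holds on a whole compact convex feasible set, the proof in [1] produces a point at which every gain is zero. Problems with conflicting criteria usually have no such point. If the assumption is weakened to admit them, one can only hope to bound the gain in terms of the loss. In vector optimization, linear bounds of this kind underlie proper efficiency [6] and super efficiency [7]. Proper efficiency is studied for vector equilibrium problems in [8], by linear scalarization, and for set optimization in [9]. We know of no earlier trade-off estimate for the model of [1].

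This paper determines the optimal estimate. We use a version of Tanaka's natural quasiconvexity [10], which covers both the assumption of [1] and concave–convex data. We keep the semicontinuity and diagonal conditions of [1], and assume a compact convex feasible set and uniformly bounded compact convex values in $\mathbb R^m$, $m\ge2$. Theorem 3.1 gives a solution with $\text{gain}^\alpha\le\text{const}\cdot\text{loss}$, where $\alpha$ is as follows.

| Structure of the data | $\alpha$ | Optimality |
|---|---|---|
| $F_2$ is single-valued | $1$ | (the classical linear bound) |
| $F_1$ is single-valued | $m/2$ | Lorentz cone, $m\ge3$ (Theorem 3.3) |
| The shape of one map varies with $\eta$ in $k\ge1$ dimensions | $(m+k)/2$ | every cone (Theorem 3.2) |
| No further structure ($k=m$) | $m$ | every cone (Theorem 3.2) |

In each of the four problems unified in [1], one of the maps does not depend on $\eta$, so the exponent $(m+1)/2$ suffices. Thus the general model has strictly weaker guarantees than all the problems it was designed to unify.

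The exponent $m$ in the upper bound comes from the argument behind Vitale's comparison of the $L_1$ and Hausdorff metrics [11], and the exponent $m/2$ from a construction of Dudley [12]. The intermediate exponents need a new tool, Proposition 3.1. It attaches to a convex function a measure that detects every convex perturbation of that function. Related measures appear in Theorem 1 of [13], for perturbations that lower the minimum, and in [14], for functions of one variable. Both are built for a prescribed accuracy, whereas we need one measure for all accuracies, with no logarithmic loss. Our proof combines two known ideas: maximal functions over sections of a convex function, studied in [15] under a doubling condition, and the pairing of a cap with a dual region through the volume product, as in [16]. No doubling condition is needed here.

## 2 Preliminaries

Throughout, $m\ge2$, $B$ is the closed Euclidean unit ball, and $C\subset\mathbb R^m$ is a pointed closed convex cone, possibly with empty interior. The dual cone $C^*$ has nonempty interior, and we set $\Omega:=C^*\cap B$. Standard facts on convex sets can be found in [17]. The letters $c,c'$ denote positive constants that depend only on the dimensions and on $C$, and may change from line to line.

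For nonempty compact sets $P,Q\subset\mathbb R^m$, we write $P\le^uQ$ if $P\subset Q-C$, and put
$$e(P,Q):=\max_{y\in P}\operatorname{dist}(y,Q-C).$$
Thus $e(P,Q)=0$ if and only if $P\le^uQ$. Let $h_P(p):=\max_{y\in P}\langle p,y\rangle$. For convex $P$ and $Q$, separation gives
$$e(P,Q)=\max_{p\in\Omega}\,[h_P(p)-h_Q(p)].\tag{1}$$
For a continuous function $f$ on a compact set $Z$, we put
$$L_Z(f):=\max_Z\max\{f,0\},\qquad G_Z(f):=L_Z(-f).$$

**Definition 2.1** A set-valued map $P$ is $(-C)$-usc (resp. $(-C)$-lsc) if, for each $x_0$ and each open set $W$ that contains (resp. meets) $P(x_0)$, we have $P(x)\subset W-C$ (resp. $P(x)\cap(W+C)\ne\emptyset$) for all $x$ near $x_0$.

**Definition 2.2** Let $K$ be convex and $P,Q:K\rightrightarrows\mathbb R^m$. The pair $(Q,P)$ is *naturally $C$-quasiconcave–quasiconvex* if, for all $\eta_1,\eta_2\in K$ and $\eta\in[\eta_1,\eta_2]$, there is $\lambda\in[0,1]$ with
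$$\lambda Q(\eta_1)+(1-\lambda)Q(\eta_2)\le^uQ(\eta),\qquad P(\eta)\le^u\lambda P(\eta_1)+(1-\lambda)P(\eta_2).$$

**Remark 2.1** If $Q$ is $C$-concave and $P$ is $C$-convex, these relations hold whenever $\eta=\lambda\eta_1+(1-\lambda)\eta_2$.

Definition 2.4 of [1] asks that, for all $y_i\in Q(\eta_i)$, some index $j$ satisfy $y_j\in Q(\eta)-C$ and $P(\eta)\le^uP(\eta_j)$. One index must then work for all choices, since otherwise a bad $y_1$ and a bad $y_2$ could be chosen together. So that definition is exactly Definition 2.2 with $\lambda\in\{0,1\}$.

**Definition 2.3** A family $(P(\eta))_\eta$ of nonempty compact convex sets has *shape rank at most $k$* if there are a compact convex set $A$ and a $k$-dimensional subspace $V$ such that $P(\eta)=A+U(\eta)$ for all $\eta$, where each $U(\eta)$ is a compact convex subset of a translate of $V$.

Every such family has shape rank at most $m$. A family of translates of one set has shape rank at most $k$ for every $k$.

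We use the KKM–Fan lemma [3] in the following form.

**Lemma 2.1** *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $D(\eta)$, $\eta\in K$, be closed subsets of $K$ with $\operatorname{conv}\{\eta_1,\dots,\eta_n\}\subset\bigcup_iD(\eta_i)$ for all $\eta_1,\dots,\eta_n\in K$. Then $\bigcap_\eta D(\eta)\ne\emptyset$.*

The next lemma rests on the construction in [12]. Recall that a convex 1-Lipschitz function on a convex set has, at each point, a subgradient of norm at most 1.

**Lemma 2.2** *Let $Z\subset\mathbb R^d$, $d\ge1$, be nonempty, compact and convex, with diameter at most 1. There is a probability measure $\mu$ on $Z$ such that*
$$\int f\,d\mu\le L_Z(f)-c\,G_Z(f)^{(d+1)/2}$$
*for every concave 1-Lipschitz function $f$ with $|f|\le1$.*

*Proof* Assume that $Z\subset B$. Let $\pi$ be the metric projection onto $Z$, and let $\mu$ be the image under $\pi$ of the uniform probability on the sphere $\Sigma$ of radius 2.

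Let $G:=G_Z(f)>0$. Take a supergradient $y$ of $f$ at a minimum point, with $|y|\le1$, and write $y=-|y|\nu$ with $|\nu|=1$. If $p$ maximizes $\langle\nu,\cdot\rangle$ on $Z$, then $f(q)\le-G+\langle\nu,p-q\rangle$ for $q\in Z$.

Choose $s\ge1$ with $\xi:=p+s\nu\in\Sigma$. Let $\xi'\in\Sigma$ with $|\xi'-\xi|\le\sqrt G$, and let $q=\pi(\xi')$. Since $\langle\xi'-q,p-q\rangle\le0$, we have
$$s\langle\nu,p-q\rangle\le\langle\xi-\xi',p-q\rangle-|p-q|^2\le G/4.$$
Hence $f\le-3G/4$ on a set of $\mu$-measure at least $cG^{(d-1)/2}$, which proves the lemma. □

## 3 Optimal Orders in the Bifunction-Set Optimization Problem

Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $F_1,F_2:K\times K\rightrightarrows\mathbb R^m$ have nonempty compact values. The problem of [1] reads as follows.

**Problem (u-BSOP):** Find $x\in K$ such that, for every $\eta\in K$,
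$$F_1(x,\eta)\le^uF_2(x,\eta)\ \Longrightarrow\ F_2(x,\eta)\le^uF_1(x,\eta).$$

We define the loss and the gain by
$$\ell(x,\eta):=e(F_1(x,\eta),F_2(x,\eta)),\qquad g(x,\eta):=e(F_2(x,\eta),F_1(x,\eta)).$$
We call $x$ a *solution of order $\alpha>0$* if there is $\kappa>0$ with
$$g(x,\eta)^\alpha\le\kappa\,\ell(x,\eta)\quad\text{for all }\eta\in K.$$
Such a point solves Problem (u-BSOP). For bounded data, a smaller order is a stronger property.

The order also measures robustness. If all values are perturbed by at most $\varepsilon$ in the Hausdorff distance, then an alternative without loss in the perturbed problem gains at most $(2\kappa\varepsilon)^{1/\alpha}+2\varepsilon$.

We prepare the existence theorem with two propositions.

**Proposition 3.1** *Let $Z\subset\mathbb R^d$ be nonempty, compact and convex, with diameter at most 1, and let $h:Z\to\mathbb R$ be convex and 1-Lipschitz. There is a probability measure $\mu$ on $Z$ such that*
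$$\int f\,d\mu\le2L_Z(f)-c\,G_Z(f)^{1+d/2}\tag{2}$$
*whenever $|f|\le1$ and one of the functions $h+f$, $h-f$ is convex and 1-Lipschitz. The constant $c$ depends only on $d$.*

*Proof* The claim is clear if $Z$ is a point. Since $G_Z(f)\le1$, we may pass to the affine hull of $Z$ and assume that $Z$ has interior points. We write $|S|$ for the volume of a set $S$. For $y\in\mathbb R^d$ and $t>0$, put
$$h_y:=h-\langle y,\cdot\rangle-\min_Z(h-\langle y,\cdot\rangle),\qquad S(y,t):=\{q\in Z:h_y(q)\le t\}.$$
For a convex body $S$, let $S^\#$ be the polar of $S-S$. The product $|S||S^\#|$ is affinely invariant, so John's ellipsoid theorem gives
$$c\le|S||S^\#|\le c'.\tag{3}$$
Call $(y,t)$ *admissible* if $|y|\le1$ and $0<t\le1$. For such a pair, define
$$D(y,t):=y+\tfrac t2S(y,t)^\#.$$

*Step 1: properties of $D(y,t)$.* Let $(y,t)$ be admissible, and choose $q_0\in Z$ with $h_y(q_0)=0$. Since $h_y\le2$, convexity gives $q_0+\frac t2(Z-q_0)\subset S(y,t)$. Since also $B\subset Z^\#$, we obtain
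$$D(y,t)\subset2Z^\#.\tag{4}$$

Let $y'\in D(y,t)$. Then
$$|\langle y'-y,q-q_0\rangle|\le\tfrac12\max\{t,h_y(q)\}\quad\text{for all }q\in Z.$$
For $q\in S(y,t)$, this follows from the definition of $D(y,t)$. For other $q$, apply that case to the point $q_0+t(q-q_0)/h_y(q)\in S(y,t)$.

Therefore, the function $v:=h_y-\langle y'-y,\cdot-q_0\rangle$ has its minimum in $[-t/2,0]$. Moreover, $v\le3t/2$ on $S(y,t)$ and $v\ge h_y/2$ elsewhere. As $h_{y'}=v-\min v$, we conclude that
$$S(y,t)\subset S(y',2t),\qquad S(y',4t)\subset S(y,8t).$$
Applying the first inclusion to another admissible pair $(y_1,t_1)$, we get
$$t_1\le2t,\quad D(y_1,t_1)\cap D(y,t)\ne\emptyset\quad\Longrightarrow\quad S(y_1,t_1)\subset S(y,8t).\tag{5}$$
By convexity, $S(y,8t)\subset q_0+8(S(y,t)-q_0)$, and so $|S(y,8t)|\le8^d|S(y,t)|$.

*Step 2: a maximal inequality.* Define the lower semicontinuous function
$$w(q):=\sup\left\{\frac{t^{d/2}}{|S(y,t)|}:(y,t)\text{ admissible},\ q\in\operatorname{int}S(y,t)\right\},$$
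with $\sup\emptyset=0$. Fix $s>0$, and consider the admissible pairs with $t^{d/2}>s|S(y,t)|$. For $n=0,1,\dots$ in turn, select a maximal family of these pairs with $2^{-n-1}<t\le2^{-n}$ whose sets $D(y,t)$ are disjoint from each other and from those already selected. The sets have interior points, so the selected pairs $(y_i,t_i)$ are countably many.

By maximality and (5), the sets $S(y_i,8t_i)$ cover $\{w>s\}$. By (3),
$$|D(y_i,t_i)|\ge\frac{c\,t_i^d}{|S(y_i,t_i)|}\ge c\,s^2|S(y_i,t_i)|.$$
Summing over $i$, and using disjointness, (4) and (3), we find that
$$|\{w>s\}|\le\min\left\{|Z|,\frac{c'}{s^2|Z|}\right\}.$$
Integration over $s$ yields $0<\int_Zw\le2\sqrt{c'}$. Let $\mu$ be the probability measure with density proportional to $w$. For every admissible pair and every Borel set $E\subset S(y,t)$, we then have
$$\mu(E)\ge c\,t^{d/2}\,\frac{|E|}{|S(y,t)|}.\tag{6}$$

*Step 3: proof of (2).* Write $L=L_Z(f)$ and $G=G_Z(f)$. If $L\ge G/4$, then $\int f\,d\mu\le2L-G/4$, and (2) follows. So let $L<G/4$, put $t=G/4$, and choose $p\in Z$ with $f(p)=-G$.

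Suppose that $u=h-f$ is convex and 1-Lipschitz. Take a subgradient $y$ of $u$ at $p$ with $|y|\le1$. Then $f\le h_y-h_y(p)-G$, so $f\le-G/4$ on $E:=S(y,t)$.

Suppose instead that $h+f$ is convex. Take a subgradient $y$ of $h$ at $p$ with $|y|\le1$, so that $h_y(p)=0$. For $r\in S(y,t)$ and $q=(p+r)/2$, the convexity of $h_y+f$ gives
$$f(q)\le h_y(q)+f(q)\le\tfrac12(-G+t+L)\le-G/4.$$
Thus $f\le-G/4$ on $E:=\frac12(p+S(y,t))\subset S(y,t)$.

In both cases $|E|\ge2^{-d}|S(y,t)|$ and $\int f\,d\mu\le L-\frac G4\mu(E)$. Now (6) implies (2). □

**Proposition 3.2** *Let $P_i,Q_i\subset RB$, $i=1,\dots,n$, be nonempty compact convex sets, and let $\lambda_i\ge0$ be such that $\sum_i\lambda_iQ_i\le^u\sum_i\lambda_iP_i$. Assume one of the following:*

(a) *all $Q_i$ are singletons, and $\alpha=1$;*

(b) *all $P_i$ are singletons, and $\alpha=m/2$;*

(c) *one of the families $(P_i)$, $(Q_i)$ has shape rank at most $k$, where $1\le k\le m$, and $\alpha=(m+k)/2$.*

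*Then, with $\kappa$ depending only on $m$ and $C$,*
$$\sum_i\lambda_i\,e(Q_i,P_i)^\alpha\le\kappa R^{\alpha-1}\sum_i\lambda_i\,e(P_i,Q_i).$$

*Proof* By scaling, let $R=1/3$. The functions $f_i:=h_{P_i}-h_{Q_i}$ are positively homogeneous and $\frac23$-Lipschitz, and $\sum_i\lambda_if_i\ge0$ on $C^*$. By (1),
$$\ell_i:=e(P_i,Q_i)=L_\Omega(f_i),\qquad g_i:=e(Q_i,P_i)=G_\Omega(f_i)\le2/3.$$
Fix a ball $p_0+rB\subset\Omega$ and points $p_i\in\Omega$ with $f_i(p_i)=-g_i$.

In case (a), $f_i$ is sublinear, so $f_i(p_0)\le rf_i(p_i)+f_i(p_0-rp_i)\le-rg_i+\ell_i$. Multiplying by $\lambda_i$ and summing gives the claim.

The other cases share a reduction. Let $\Gamma\subset C^*$ be a closed convex cone in a subspace of dimension $d+1$. In this subspace, take a cube with center $0$ and side $1/\sqrt m$. Call the nonempty intersections of its facets with $\Gamma$ the *charts* of $\Gamma$. There are at most $2m$ charts. Each is a compact convex subset of $\Omega$, has diameter at most 1, and lies in a $d$-dimensional affine space. Each nonzero $p\in\Gamma\cap B$ has a multiple $sp$ in a chart, with $s\ge1/(2\sqrt m)$.

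Suppose that every chart $Z$ carries a probability measure $\mu$ with $\int f_i\,d\mu\le2\ell_i-cG_Z(f_i)^\beta$ for all $i$. Integrating the inequality $\sum_i\lambda_if_i\ge0$ and adding over the charts, we get
$$\sum_i\lambda_i\,G_{\Gamma\cap B}(f_i)^\beta\le c'\sum_i\lambda_i\ell_i.\tag{7}$$

In case (b), each $f_i$ is concave. Lemma 2.2 gives (7) with $\Gamma=C^*$, $d=m-1$ and $\beta=m/2$, as required.

In case (c), let $A$, $V$, $U_i$ be as in Definition 2.3. For a unit vector $\theta\in V$, put
$$\Gamma_\theta:=C^*\cap(\mathbb R_+\theta+V^\perp).$$
Every $h_{U_i}$ is linear on $\Gamma_\theta$. If $Q_i=A+U_i$, then $h_{Q_1}+f_i=h_{P_i}+h_{U_1}-h_{U_i}$ is convex and 1-Lipschitz on $\Gamma_\theta$. If $P_i=A+U_i$, the same is true of $h_{P_1}-f_i$. So Proposition 3.1, with $h=h_{Q_1}$ or $h=h_{P_1}$, gives (7) for every $\Gamma_\theta$, with $\beta=1+(m-k)/2$.

Let $g_i>0$. The ball $\frac12p_i+\frac14g_i(p_0+rB)$ lies in $\Omega$, and $f_i\le-g_i/3$ on it. Its projection onto $V$ is a ball of radius $rg_i/4$ inside the unit ball. Hence the rays $\mathbb R_+\theta$ meet this projection for all $\theta$ in a cap $\Theta_i$ of the unit sphere of $V$, of normalized measure at least $cg_i^{k-1}$. For these $\theta$, we have $G_{\Gamma_\theta\cap B}(f_i)\ge g_i/3$. Thus (7) implies
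$$\sum_{i:\,g_i>0}\lambda_i\,(g_i/3)^\beta\,\mathbf 1_{\Theta_i}(\theta)\le c'\sum_i\lambda_i\ell_i\quad\text{for all }\theta.$$
It remains to integrate over $\theta$ and to note that $\beta+k-1=(m+k)/2$. □

We can now state the existence result.

**Theorem 3.1** *Assume that:*

(i) *for each $\eta\in K$, $F_1(\cdot,\eta)$ is $(-C)$-usc and $F_2(\cdot,\eta)$ is $(-C)$-lsc;*

(ii) *for each $x\in K$, the pair $(F_2(x,\cdot),F_1(x,\cdot))$ is naturally $C$-quasiconcave–quasiconvex, and $F_2(x,x)\le^uF_1(x,x)$;*

(iii) *all values of $F_1$ and $F_2$ are nonempty compact convex subsets of a ball $RB$.*

*Let one of the following cases hold:*

(a) *$F_2$ is single-valued, and $\alpha=1$;*

(b) *$F_1$ is single-valued, and $\alpha=m/2$;*

(c) *for each $x$, one of $F_1(x,\cdot)$, $F_2(x,\cdot)$ has shape rank at most $k$, where $k\in\{1,\dots,m\}$ is fixed, and $\alpha=(m+k)/2$.*

*Then there is $x\in K$ such that*
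$$g(x,\eta)^\alpha\le\kappa R^{\alpha-1}\ell(x,\eta)\quad\text{for all }\eta\in K,\tag{8}$$
*where $\kappa$ depends only on $m$ and $C$. In particular, (i)–(iii) alone give a solution of order $m$.*

*Proof* Put $f_{x,\eta}:=h_{F_1(x,\eta)}-h_{F_2(x,\eta)}$. For fixed $\eta$, let $D(\eta)$ be the set of points $x$ satisfying the inequality in (8), with $\kappa$ from Proposition 3.2.

Fix $x_0$, $\eta$ and $\varepsilon>0$. For $x$ near $x_0$, assumption (i) gives
$$F_1(x,\eta)\le^uF_1(x_0,\eta)+\varepsilon B,\qquad F_2(x_0,\eta)\le^uF_2(x,\eta)+\varepsilon B.$$
For the second relation, cover $F_2(x_0,\eta)$ by finitely many open balls of radius $\varepsilon/2$ that meet it. Hence $f_{x,\eta}\le f_{x_0,\eta}+2\varepsilon$ on $\Omega$. By (1), $\ell(\cdot,\eta)$ is upper semicontinuous and $g(\cdot,\eta)$ is lower semicontinuous. So $D(\eta)$ is closed.

Let $x\in\operatorname{conv}\{\eta_1,\dots,\eta_n\}$. By (ii) and induction on $n$, there are $\lambda_i\ge0$ with sum 1 such that
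$$0\le f_{x,x}\le\sum_i\lambda_if_{x,\eta_i}\quad\text{on }C^*.\tag{9}$$
By (1), Proposition 3.2 applies to $P_i=F_1(x,\eta_i)$ and $Q_i=F_2(x,\eta_i)$. It shows that $x\in D(\eta_i)$ for some $i$. Lemma 2.1 completes the proof. □

**Remark 3.1** The Ky Fan inequalities $(P^1)$ and $(P^2)$ are treated in [1] by taking $F_2\equiv\{0\}$ and $F_1\equiv\{0\}$, respectively. These choices fall under cases (a) and (b). The two set optimization problems of [1] fall under case (c) with $k=1$. So does the equilibrium problem with $F_2(x,\eta)=F_1(x,x)$, where the comparison of points need not be transitive.

The next two examples show that natural relaxations of (iii) and (ii) destroy solvability altogether. In both, $K=[0,1]$ and $y_0\notin C\cup(-C)$. Such a vector exists because the unit sphere is connected.

**Example 3.1** Convexity of the values cannot be omitted. Let
$$F_1(x,\eta)=\{ty_0:|\eta-x|/3\le|t|\le1\},\qquad F_2(x,\eta)=[-y_0,y_0].$$
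These maps are continuous and agree on the diagonal. The Minkowski mean of any two values of $F_1$ is $[-y_0,y_0]$, so (ii) holds with $\lambda=1/2$. For $\eta\ne x$, we have $F_1(x,\eta)\subset F_2(x,\eta)$ and $0\notin F_1(x,\eta)-C$. Thus there is no solution.

**Example 3.2** The number $\lambda$ in Definition 2.2 cannot be allowed to depend on points $y_i\in Q(\eta_i)$, as the index $j$ does in [1]. Let $F_1\equiv\{0\}$ and $F_2(x,\eta)=[0,(\eta-x)y_0]$. If $\eta\in[\eta_1,\eta_2]$ and $y_i\in F_2(x,\eta_i)$, then $[y_1,y_2]$ meets $F_2(x,\eta)$. So the relaxed condition holds, as do the other assumptions. Yet $\ell(x,\eta)=0<g(x,\eta)$ for all $\eta\ne x$.

We turn to the lower bounds. Let $\Phi_\alpha$ be the set of nondecreasing functions $\varphi:\,]0,\infty[\,\to\,]0,\infty[$ with $\limsup_{t\downarrow0}\varphi(t)/t^\alpha=\infty$. Given $\varphi\in\Phi_\alpha$, we construct problems in which
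$$\inf\left\{\frac{\ell(x,\eta)}{\varphi(g(x,\eta))}:\eta\in K,\ g(x,\eta)>0\right\}=0\quad\text{for every }x\in K.\tag{10}$$
Then $g^\alpha$ cannot be replaced by $\varphi(g)$ in (8), even with a constant depending on the problem and on $x$.

Both constructions use a sequence of games in which every strategy admits a reply with one large gain and only small losses.

**Proposition 3.3** *Let $\alpha>1$, $\varphi\in\Phi_\alpha$ and $a,b,\delta_0>0$. There are numbers $\delta_n\in\,]0,\delta_0]$, integers $N_n$ with $16\le N_n\le a\delta_n^{1-\alpha}$, a compact convex set $K\subset\mathbb R^{\mathbb N}$, and continuous functions $\sigma_{ni},\tau_{ni}:K\times K\to\mathbb R$ ($n\ge1$, $1\le i\le N_n$), affine in each variable, such that:*

(i) *$\sigma_{ni}$ is skew-symmetric, $\tau_{ni}$ is symmetric, $|\sigma_{ni}|\le\min\{1,\tau_{ni}\}$, and $\sum_i\tau_{ni}=2$;*

(ii) *for all $x\in K$ and $n\ge1$, there is $\eta_n\in K$ with $\sigma_{n'i}(x,\eta_n)=0$ for all $n'\ne n$ and all $i$, and*
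$$\max_i\sigma_{ni}(x,\eta_n)\le2/N_n,\qquad\min_i\sigma_{ni}(x,\eta_n)\le-1/4;$$

(iii) *$(\delta_n/N_n)/\varphi(b2^{-n}\delta_n)\to0$.*

*Proof* Choose $\delta_n\le\delta_0$ with $a\delta_n^{1-\alpha}\ge16$ and $\varphi(b2^{-n}\delta_n)\ge n\delta_n^\alpha$. Let $N_n$ be the largest even integer not exceeding $a\delta_n^{1-\alpha}$. Then $\delta_n/N_n\le2\delta_n^\alpha/a$, which gives (iii).

Let $K:=\prod_nK_n$, where
$$K_n:=\Big\{(y,s)\in[0,1]^{N_n}\times[0,1]^{N_n}:\ \sum_iy_i=1,\ \sum_is_i=N_n/2\Big\}.$$
If $x$ and $\eta$ have $n$th components $(y,s)$ and $(y',s')$, put
$$\sigma_{ni}(x,\eta):=s_i'y_i-s_iy_i',\qquad\tau_{ni}(x,\eta):=y_i+y_i'.$$
Property (i) is clear.

For (ii), change only the $n$th component of $x$. Let $s'$ be the indicator of $N_n/2$ smallest coordinates of $y$. Each of these coordinates is at most $2/N_n$. Let $y'$ be the $j$th unit vector, where $s_j\ge1/2$. Then $\sigma_{ni}\le2/N_n$ for all $i$, and $\sigma_{nj}\le2/N_n-1/2\le-1/4$. □

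**Theorem 3.2** *Let $C\subset\mathbb R^m$, $m\ge2$, be any pointed closed convex cone. Let $1\le k\le m$, $\alpha=(m+k)/2$ and $\varphi\in\Phi_\alpha$. There are a compact convex set $K\subset\mathbb R^{\mathbb N}$ and maps $F_1,F_2$ that satisfy (i)–(iii) of Theorem 3.1 and (10). The maps are jointly Hausdorff continuous, are affine in each variable with respect to Minkowski addition, and agree on the diagonal. Moreover, any one of the following can be arranged:*

(A) *the family of all values of $F_1$ has shape rank at most $k$;*

(B) *the family of all values of $F_2$ has shape rank at most $k$;*

(C) *$F_2(x,\eta)=F_1(\eta,x)$ for all $x,\eta\in K$.*

*Proof* Choose orthonormal coordinates $p=(p_1,v,w)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{m-k}$ with $(1,0,0)\in\operatorname{int}C^*$, and put $V:=\{w=0\}$. Fix $r\in\,]0,1]$ such that $(1,z)\in C^*$ for $|z|\le r$. Fix a $C^2$ function $\chi:\mathbb R^{m-1}\to[0,1]$ that vanishes outside the unit ball, with $\chi(0)>0$ and $\|\nabla^2\chi\|\le2^{-3/2}$.

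Consider the ellipsoids
$$T=\{(v,w):\delta^{-2}|v-v_0|^2+\delta^{-1}|w-w_0|^2\le1\}.$$
Note that $(k-1)+(m-k)/2=\alpha-1$. Placing the centers on a grid, we find $a>0$ and $\delta_0\in\,]0,1]$ such that, for $\delta\le\delta_0$, the ball $\{|z|\le r\}$ contains at least $a\delta^{1-\alpha}$ disjoint ellipsoids of this form. To each of them we attach
$$u(p):=\big(\delta^2p_1^2+|v-p_1v_0|^2\big)^{1/2},\qquad\psi(p):=\delta p_1\,\chi\Big(\frac{v/p_1-v_0}{\delta},\frac{w/p_1-w_0}{\sqrt\delta}\Big),$$
with $\psi(p):=0$ for $p_1\le0$. The function $u$ is the support function of a subset of $V\cap2B$. The function $\psi$ is continuous, and $0\le\psi(p)\le\delta|p|$.

We claim that
$$p\mapsto|p|+u(p)+s\psi(p)\quad\text{is sublinear for }|s|\le1.\tag{11}$$
Restrict this function to the hyperplane $p_1=1$, and put $M:=2^{-3/2}\operatorname{diag}(\delta^{-1}I_{k-1},I_{m-k})$. On $T$, the Hessian of $(1+|z|^2)^{1/2}$ is at least $2^{-3/2}I$, and the Hessian of $(\delta^2+|v-v_0|^2)^{1/2}$ in $v$ is at least $2^{-3/2}\delta^{-1}I$. So the Hessian of the sum of the first two terms is at least $M$. The Hessian of $\psi$ lies between $-M$ and $M$, and $\psi$ vanishes outside $T$.

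The function in (11) is therefore convex on the hyperplane and, by homogeneity, on $\{p_1>0\}$. Also, $\psi$ vanishes near every nonzero point with $p_1\le0$. Hence the function is convex on each line that misses the origin, and by continuity on $\mathbb R^m$. This proves (11).

Apply Proposition 3.3 with $b=\chi(0)/6$. For each $n$, take $N_n$ disjoint ellipsoids with $\delta=\delta_n$, and let $u_{ni},\psi_{ni}$ be their functions. Define
$$H_{x,\eta}(p):=\sum_n2^{-n}\sum_i\tau_{ni}(x,\eta)\big(|p|+u_{ni}(p)\big),$$
$$f_{x,\eta}(p):=\sum_n2^{-n}\sum_i\sigma_{ni}(x,\eta)\,\psi_{ni}(p).\tag{12}$$
By (11) and Proposition 3.3(i), the function $H_{x,\eta}+sf_{x,\eta}$ is sublinear and at most $7|p|$ for $|s|\le1$. Thus, for $\omega\in[0,1]$, the formulas
$$h_{F_1(x,\eta)}=H_{x,\eta}+\omega f_{x,\eta},\qquad h_{F_2(x,\eta)}=H_{x,\eta}-(1-\omega)f_{x,\eta}$$
define nonempty compact convex subsets of $7B$. The series converge uniformly on $K\times K\times B$, so the maps are Hausdorff continuous. They are affine in each variable, and $f_{x,x}=0$. In particular, (i)–(iii) of Theorem 3.1 hold.

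The function $H_{x,\eta}$ is the support function of the sum of $2B$ and a compact convex subset of $V$. So $\omega=0$ gives (A), and $\omega=1$ gives (B). Since $H$ is symmetric and $f$ is skew-symmetric in $(x,\eta)$, the choice $\omega=1/2$ gives (C).

Finally, let $x\in K$, and take $\eta_n$ from Proposition 3.3(ii). For fixed $n$, at most one $\psi_{ni}$ is nonzero at any point. Hence (1) gives $\ell(x,\eta_n)\le\delta_n/N_n$. Let $\sigma_{nj}(x,\eta_n)\le-1/4$, and let $z$ be the center of the $j$th ellipsoid. Evaluating (12) at $(1,z)/|(1,z)|\in\Omega$, we obtain
$$g(x,\eta_n)\ge\frac{2^{-n}\delta_n\chi(0)}{4\sqrt2}\ge b2^{-n}\delta_n.$$
Proposition 3.3(iii) now yields (10). □

The following result shows that the difference between cases (a) and (b) of Theorem 3.1 is real.

**Theorem 3.3** *Let $m\ge3$, let $C=\{(p_1,z)\in\mathbb R\times\mathbb R^{m-1}:|z|\le p_1\}$, and let $\varphi\in\Phi_{m/2}$. There are a compact convex set $K\subset\mathbb R^{\mathbb N}$ and a jointly Hausdorff continuous map $F_2$ such that each $F_2(x,\cdot)$ has a convex graph, and $F_1\equiv\{0\}$ and $F_2$ satisfy (i)–(iii) of Theorem 3.1 and (10).*

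*Proof* Here $C^*=C$. Put $\alpha=m/2$ and $e_1=(1,0)$. There are $a>0$ and $\delta_0\in\,]0,1]$ such that, for $\delta\le\delta_0$, the unit sphere of $\mathbb R^{m-1}$ contains at least $a\delta^{1-\alpha}$ points at mutual distances at least $3\sqrt\delta$. Apply Proposition 3.3 with $b=1/12$, and choose $N_n$ such points $\theta_{ni}$ for $\delta=\delta_n$. Put
$$q_{ni}:=(\delta_n-1,\theta_{ni}),\qquad\psi_{ni}(p):=\max\{\langle p,q_{ni}\rangle,0\},\quad p\in C.$$
Then $0\le\psi_{ni}(p)\le\delta_np_1$. If $|z|\le1$ and $\psi_{ni}(1,z)>0$, then $|z-\theta_{ni}|^2<2\delta_n$. So, for fixed $n$, at most one $\psi_{ni}$ is nonzero at any point of $C$.

Define $f_{x,\eta}$ on $C$ by (12). Then $|f_{x,\eta}(p)|\le p_1$. Set
$$F_2(x,\eta):=\{y\in3B:\langle p,y\rangle+f_{x,\eta}(p)\le0\ \text{ for all }p\in C\}.$$
This compact convex set contains $-2e_1$. The graph of $F_2(x,\cdot)$ is convex, and $F_2(x,x)\subset-C$.

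To check continuity, fix $\varepsilon\in\,]0,1]$. For $(x',\eta')$ near $(x,\eta)$, we have $|f_{x',\eta'}(p)-f_{x,\eta}(p)|\le\varepsilon p_1$ on $C$. Then $y\mapsto(1-\varepsilon)y-2\varepsilon e_1$ maps each of the sets $F_2(x,\eta)$, $F_2(x',\eta')$ into the other. Their Hausdorff distance is therefore at most $5\varepsilon$. Thus (i)–(iii) of Theorem 3.1 hold.

Let $x\in K$. Take $\eta_n$ from Proposition 3.3(ii), let $\sigma_{nj}(x,\eta_n)\le-1/4$, and put $\varepsilon_n:=2\delta_n/N_n\le\delta_n/8$. On $C$, we have
$$f_{x,\eta_n}(p)\le2^{-n}\big(\varepsilon_np_1-\tfrac14\psi_{nj}(p)\big).$$
Hence $F_2(x,\eta_n)$ contains the points $-2^{-n}\varepsilon_ne_1$ and $2^{-n}(\frac14q_{nj}-\varepsilon_ne_1)$. The first shows that $\ell(x,\eta_n)\le\delta_n/N_n$. Pairing the second with $(1,\theta_{nj})/\sqrt2\in\Omega$ shows that
$$g(x,\eta_n)\ge\frac{2^{-n}\delta_n}{8\sqrt2}\ge b2^{-n}\delta_n.$$
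Again, Proposition 3.3(iii) yields (10). □

**Corollary 3.1** *For every pointed closed convex cone in $\mathbb R^m$, $m\ge2$, the least order of solutions guaranteed by (i)–(iii) of Theorem 3.1 is $m$. In case (c), it is $(m+k)/2$. In case (b), with the Lorentz cone and $m\ge3$, it is $m/2$. In each situation, a single problem has no solution of any smaller order.*

*Proof* Theorem 3.1 gives the stated order $\alpha$. Apply Theorem 3.2 or 3.3 with $\varphi(t)=t^\alpha\log(3+1/t)$. For $\beta<\alpha$, the ratio $t^\beta/\varphi(t)$ is bounded away from zero on bounded subsets of $]0,\infty[$. So a solution of order $\beta$ would contradict (10). □

**Remark 3.2** The feasible sets in Theorems 3.2 and 3.3 have to be infinite-dimensional. Indeed, let $\dim K=N<\infty$. By Carathéodory's theorem, at most $N+1$ points are needed in (9). Evaluating (9) at a minimum point of $f_{x,\eta_i}$ on $\Omega$ gives $\lambda_ig(x,\eta_i)\le\sum_{j\ne i}\lambda_j\ell(x,\eta_j)$. After summation over $i$, the proof of Theorem 3.1 yields a point with $g(x,\cdot)\le N\ell(x,\cdot)$.

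## 4 Conclusions

On compact convex feasible sets, and for uniformly bounded compact convex values in $\mathbb R^m$, the existence theorem of [1] extends from properly to naturally quasiconcave–quasiconvex pairs. The vanishing of all gains is then replaced by a Hölder bound. Its optimal exponent is $m$ in general, and $(m+k)/2$ when one map has shape rank at most $k\ge1$. These bounds cannot be improved by any unbounded factor, even for continuous biaffine data. Examples 3.1 and 3.2 show that two further relaxations lose existence itself.

When $F_1$ is single-valued, we have found the optimal exponent for the Lorentz cone with $m\ge3$, which is a worst cone. How this exponent depends on the boundary of a general cone is left open.
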